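\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
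\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\curX}{\mathbf{A}_{\textup{CUR}}}
\newcommand{\LLO}{\mathrm{LLO}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Error estimation for CUR approximation without extra columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A CUR approximation reproduces every entry used to build it, so its error is usually estimated by reading further entries. We show that the skeletons can serve as their own test sample, provided the columns are drawn by volume sampling from the selected rows. We give a closed-form leave-one-out estimator that needs no additional entry and no matrix-vector product. For any matrix whose selected rows are in general position, its square is unbiased for the mean-square error at one rank lower. If either singular vector matrix is Haar distributed, or if the matrix is Gaussian with arbitrary row and column covariances, the estimate falls below $\tau$ times the realized error with probability at most $22\tau$, for all dimensions, ranks, and spectra. For Haar singular vectors and algebraically decaying singular values, its relative error at rank $r$ is of order $r^{-1/2}$. The case $r=1$ yields guarantees for the classical stopping criterion of adaptive cross approximation.
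\end{abstract}

\section{Introduction}

Many matrices in scientific computing can be reached only one entry at a time, and each entry has a price: an integral to evaluate, or a measurement to take. The CUR decomposition \cite{GTZ,MD} suits this setting, since it builds a rank-$r$ approximation from $r$ rows and $r$ columns, the skeletons, and touches nothing else. The same economy makes its accuracy hard to judge. The approximation is exact on the skeletons, so all of the error lies in entries that have not been read.

When products with the matrix are available, a few Gaussian probes give reliable error bounds \cite{MT}; see \cite{MN} for a recent treatment that includes CUR. For approximations built from independent random sketches, even these probes can be saved by leaving out one sketch vector at a time \cite{ET,LPPgn}. Neither technique is available under entrywise access.

Motivated by spectro-microscopy, Lazzarino, Pearce, and Pritchard \cite{LPP} recently studied \emph{blind} estimators, which use only a small set of entries. They found that the leave-right-out formula of \cite{LPPgn} can fail for CUR, and they identified the dependence among the selected columns as a probable cause. They therefore measure the residual on $q$ extra columns. They also proved that a single hidden entry defeats every blind method that reads few columns. In the literature on adaptive cross approximation (ACA), the customary error indicator is the norm of the last rank-one update \cite{Beb,BR}. It is free, but it is a heuristic with known failures \cite{BG}, and there too it has been supplemented by extra random entries \cite{HUR}.

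In \cite{LPP} the skeletons are taken as given. We ask what happens when their selection is designed together with the estimator. \emph{Can the column skeletons be chosen, blindly and with a good approximation guarantee, so that they also measure the error?}

We answer this question affirmatively. Let $\R$ hold the selected rows, and draw the columns $\bC$ with probability proportional to the squared determinant of the intersection $\bH$. Let $d_i$ be the distance from the $i$th row of $\R$ to the span of the other rows. Our estimator is
\begin{equation}\label{eq:llo}
\LLO=\|\bC\bH^{-1}\D\|_F,\qquad \D=\diag(d_1,\dots,d_r).
\end{equation}
We prove that it has the unbiasedness property of sketch-based leave-one-out estimators (Theorem~\ref{thm:unbiased}). We then compare it with the realized error of the approximation that is returned. We bound the expected ratio of error to estimate for a fixed matrix (Theorem~\ref{thm:ratio}), and obtain a guarantee for Cauchy matrices. For three random models with arbitrary spectra, we prove a lower tail bound with a universal constant (Theorem~\ref{thm:reliable}). These models contain matrices on which uniform sampling needs $\Omega(n)$ extra columns. We also give conditions under which the ratio tends to one (Theorem~\ref{thm:accurate}), and we apply the results to ACA (Corollary~\ref{cor:aca}). To our knowledge, no CUR error estimator that uses only the skeletons was previously known to have such guarantees. By the lower bound of \cite{LPP}, some hypothesis on the matrix is necessary for all but the unbiasedness statement.

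The sampling rule is not new. It is volume sampling \cite{DW}, or equivalently the adaptive randomized pivoting of Cortinovis and Kressner \cite{CK,Epp}. The second-moment identity behind Theorem~\ref{thm:unbiased} is a matrix form of the quadrature variance formula of Ermakov and Zolotukhin \cite{EZ}. Random inputs were used to study the accuracy of sublinear-cost CUR in \cite{Pan}. Our contributions are the estimator and the analysis of its distribution relative to the true error.

\section{Preliminaries}

This section fixes notation and records two standard tools.

\subsection{Notation}

All matrices are real. We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The best rank-$k$ approximation of $\A$ is $\A_k$. A \emph{Gaussian matrix} has independent standard normal entries, and a \emph{Haar matrix} is uniformly distributed on the orthogonal group. An empty determinant equals one. The letter $c$ denotes a universal constant whose value may change.

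\subsection{CUR with Volume-Sampled Columns}

Let $\A\in\mathbb{R}^{m\times n}$, and let $\R=\A(\cI,:)$ consist of $r$ linearly independent rows, with $1\le r<n$. We draw a set $\cJ$ of $r$ column indices from the distribution
\begin{equation}\label{eq:vs}
p(\cT)=\frac{\det(\R(:,\cT))^2}{\det(\R\R^\top)},\qquad |\cT|=r.
\end{equation}
This takes $O(nr^2)$ operations and requires only $\R$ \cite{CK,Epp}. Put $\bC=\A(:,\cJ)$, $\bH=\A(\cI,\cJ)$, and $\bS_\cJ=\Id(:,\cJ)$. The approximation and its error are
\[
\curX=\bC\bH^{-1}\R,\qquad \Err=\|\A-\curX\|_F=\|\A\bPi\|_F,\qquad \bPi=\Id-\bS_\cJ\bH^{-1}\R .
\]
Let $\mathbf{r}_i^\top$ be the $i$th row of $\R$, and let $\R_{-i}$ be $\R$ with that row removed. Let $\bP$ and $\bP_i$ be the orthogonal projectors onto the row spaces of $\R$ and $\R_{-i}$, and set
\[
\theta=\|\A(\Id-\bP)\|_F^2,\qquad \theta_i=\|\A(\Id-\bP_i)\|_F^2\ \ge\ \theta .
\]
Thus $\theta$ is the smallest squared error attainable with the chosen rows. Volume sampling comes within a factor $r+1$ of it on average.

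\begin{lemma}[\cite{DW,CK}]\label{lem:vs}
For every matrix $\M$ with $n$ columns, $\E\|\M\bPi\|_F^2\le(r+1)\|\M(\Id-\bP)\|_F^2$. Equality holds if all $r\times r$ minors of $\R$ are nonzero.
\end{lemma}
\begin{proof}
Take a row $\y^\top$ of $\M$ and append it to $\R$ to form $\R'$. The $j$th entry of $\y^\top\bPi$ is zero for $j\in\cJ$, and is $\pm\det\R'(:,\cJ\cup\{j\})/\det\bH$ otherwise. In $\det(\R\R^\top)\,\E\|\y^\top\bPi\|^2$, each squared maximal minor of $\R'$ therefore appears at most $r+1$ times, and exactly $r+1$ times if $p>0$. By the Cauchy--Binet formula, these squared minors sum to $\det(\R\R^\top)\|\y^\top(\Id-\bP)\|^2$.
\end{proof}

\subsection{Inverse Moments of Gaussian Vectors}

\begin{lemma}\label{lem:gauss}
Let $\y$ be a centered Gaussian vector whose covariance has trace $t>0$ and largest eigenvalue $\lambda$. If $t>2\lambda$, then for every fixed $\y_0$,
\begin{equation}\label{eq:inv}
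\E\|\y_0+\y\|^{-2}\le(t-2\lambda)^{-1}.
\end{equation}
Whatever the value of $\lambda$, every linear functional $\zeta$ of $\y$ satisfies
\begin{equation}\label{eq:tilt}
\E\frac{\zeta^2}{\|\y\|^2}\le\E[\zeta^2]\,\E\frac1{\|\y\|^{2}},\qquad
\E\frac{\zeta^4}{\|\y\|^2}\le3\,\E[\zeta^2]\,\E\frac{\zeta^2}{\|\y\|^2}.
\end{equation}
\end{lemma}
\begin{proof}
We use $a^{-1}=\int_0^\infty e^{-sa}\,ds$. Let $\lambda_k$ be the eigenvalues of the covariance. A Gaussian integral and the concavity of the logarithm give
\[
\E e^{-s\|\y_0+\y\|^2}\le\prod_k(1+2s\lambda_k)^{-1/2}\le(1+2s\lambda)^{-t/(2\lambda)},
\]
and integration yields \eqref{eq:inv}. If the law of $\y$ is reweighted by $e^{-s\|\y\|^2}$ and normalized, it remains centered Gaussian and its covariance decreases. Under the new law, $\zeta$ has variance $v_s\le\E[\zeta^2]$ and fourth moment $3v_s^2\le3\E[\zeta^2]v_s$. Multiplying by $\E e^{-s\|\y\|^2}$ and integrating gives \eqref{eq:tilt}.
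\end{proof}

\section{Existing Blind Estimators}\label{sec:existing}

One family of matrices shows what an estimator has to overcome. Let $\A=\Q\diag(1,\dots,1,0,\dots,0)$, where $\Q$ is an $n\times n$ Haar matrix and the number of ones is $k$.

\subsection{Leave-Right-Out}

For $r=1$, the leave-right-out formula examined in \cite{LPP} returns the norm of the selected column, which here is $1$ for every $k$. If $k=n$, then $\Err\ge\sqrt{n-1}$. If $k=2$, then $\E[\Err^2]\le2$ by Lemma~\ref{lem:vs}. No scaling factor that depends only on the dimensions and the rank can repair both cases. The information that separates them lies in $\R$, of which the formula uses only the block $\bH$.

\subsection{Extra Columns}

Without prior information, the Horvitz--Thompson estimator of \cite{LPP} evaluates the residual on $q$ uniformly chosen unused columns. If $k=r+1$, the residual has exactly one nonzero column. The estimator then returns zero with probability $1-q/(n-r)$, although $\Err\ge1$.

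Theorem~\ref{thm:reliable} below covers this family for all $n$ and all $k\ge r$.

\section{Leave-left-out estimator}

We call \eqref{eq:llo} the \emph{leave-left-out} estimator, because its $i$th term corresponds to leaving out the $i$th row skeleton. Since $d_i^{-2}=[(\R\R^\top)^{-1}]_{i,i}$, it can be evaluated in $O((m+n)r^2)$ operations. To analyze it, write
\[
\LLO=\|\A\W\|_F,\qquad \W=[\w_1,\dots,\w_r]=\bS_\cJ\bH^{-1}\D .
\]
Each $\w_i$ is supported on $\cJ$, so the product $\A\w_i$ is available from the column skeletons. We will see that $\w_i$ is also an isotropic probe on the null space of $\R_{-i}$. The probes are dependent, and nothing below requires otherwise.

\subsection{Analysis}

In this section $\A$ and $\cI$ are fixed, and expectations are taken over $\cJ$. The rows may therefore have been chosen by any method. The following representation is used throughout.

\begin{lemma}\label{lem:frame}
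For each $i$ there are vectors $\bnu_{i,\cT}\in\mathbb{R}^n$, indexed by the $r$-element sets $\cT$ and depending only on $\R_{-i}$, such that
\begin{equation}\label{eq:frame}
\sum_\cT\bnu_{i,\cT}\bnu_{i,\cT}^\top=\Id-\bP_i,\qquad
p(\cT)=\frac{(\mathbf{r}_i^\top\bnu_{i,\cT})^2}{d_i^2},\qquad
\w_i=\pm\frac{\bnu_{i,\cJ}}{\sqrt{p(\cJ)}}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\R[\y]$ be $\R$ with its $i$th row replaced by $\y^\top$. Define $\bnu_{i,\cT}$ by
\[
\y^\top\bnu_{i,\cT}=\frac{\det\R[\y](:,\cT)}{\det(\R_{-i}\R_{-i}^\top)^{1/2}}\qquad\text{for all }\y\in\mathbb{R}^n.
\]
The Cauchy--Binet formula gives $\sum_\cT(\y^\top\bnu_{i,\cT})^2=\|(\Id-\bP_i)\y\|^2$, which is the first identity. The second follows from $\det(\R\R^\top)=d_i^2\det(\R_{-i}\R_{-i}^\top)$. Finally, $\bnu_{i,\cJ}$ and $\w_i$ are both supported on $\cJ$, and they satisfy $\R\bnu_{i,\cJ}=(\mathbf{r}_i^\top\bnu_{i,\cJ})\mathbf{e}_i$ and $\R\w_i=d_i\mathbf{e}_i$. As $\bH$ is invertible, $\w_i=d_i\bnu_{i,\cJ}/(\mathbf{r}_i^\top\bnu_{i,\cJ})$.
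\end{proof}

Let $\curX^{(-i)}$ be the rank-$(r-1)$ approximation obtained by running the same procedure on $\R_{-i}$. For $r=1$ it is the zero matrix.

\begin{theorem}\label{thm:unbiased}
We always have $\E[\LLO^2]\le\sum_i\theta_i$. If all minors of $\R$ of orders $r$ and $r-1$ are nonzero, then
\begin{equation}\label{eq:unbiased}
\E[\LLO^2]=\sum_{i=1}^r\theta_i=\frac1r\sum_{i=1}^r\E\|\A-\curX^{(-i)}\|_F^2\ \ge\ \frac{r}{r+1}\,\E[\Err^2].
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:frame},
\[
\E[\w_i\w_i^\top]=\sum_{\cT:\,p(\cT)>0}\bnu_{i,\cT}\bnu_{i,\cT}^\top\preceq\Id-\bP_i ,
\]
with equality if $p>0$. Hence $\E\|\A\w_i\|^2\le\theta_i$, with equality in that case. Under the assumption on the minors, Lemma~\ref{lem:vs} gives $\E\|\A-\curX^{(-i)}\|_F^2=r\theta_i$ and $\E[\Err^2]=(r+1)\theta$. It remains to use $\theta_i\ge\theta$.
\end{proof}

By Markov's inequality, $\LLO^2$ exceeds $t\sum_i\theta_i$ with probability at most $1/t$, for every matrix. The main issue is therefore underestimation.

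\paragraph{The shift in rank.}
As in \cite{ET}, the estimator is unbiased for the error at rank $r-1$. This cannot be avoided. Suppose that a nonnegative function of $(\R,\cJ,\bC)$ had mean $\E[\Err^2]$ for every matrix with row skeletons $\R$. Any possible observation also occurs with positive probability for the matrix $\bC\bH^{-1}\R$, whose error is always zero. The function would thus vanish identically.

\subsection{A bound on underestimation}

Let $\M$ be any matrix whose row space contains that of $\R$; the main example is $\M=\A$. Define
\[
q_i(\cT)=\frac{\|\M\bnu_{i,\cT}\|^2}{\|\M(\Id-\bP_i)\|_F^2},\qquad
\kappa_i(\M)=\Bigg(\sum_{\cT:\,p(\cT)>0}\frac{p(\cT)^2}{q_i(\cT)}\Bigg)^{1/2}.
\]
The condition on the row space ensures that $q_i>0$ wherever $p>0$. By \eqref{eq:frame}, $q_i$ is a convex combination of the distributions \eqref{eq:vs} obtained by replacing $\mathbf{r}_i^\top$ with a row of $\M$. So $\kappa_i$ measures how much the column sampler changes when one row is exchanged.

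\begin{theorem}\label{thm:ratio}
For every such $\M$,
\begin{equation}\label{eq:ratio}
\E\frac{\|\M\bPi\|_F}{\|\M\W\|_F}\le\sqrt{1+\frac1r}\cdot\frac1r\sum_{i=1}^r\kappa_i(\M).
\end{equation}
For $\M=\A$, the left-hand side is $\E[\Err/\LLO]$.
\end{theorem}
\begin{proof}
Let $t_i=\|\M(\Id-\bP_i)\|_F^2$. By \eqref{eq:frame}, $\|\M\w_i\|^2=t_iq_i(\cJ)/p(\cJ)$, so $\E\|\M\w_i\|^{-2}=\kappa_i^2/t_i$. Lemma~\ref{lem:vs} gives $\E\|\M\bPi\|_F^2\le(r+1)t_i$. By the Cauchy--Schwarz inequality,
\[
\E\frac{\|\M\bPi\|_F}{\|\M\w_i\|}\le\sqrt{r+1}\,\kappa_i .
\]
The quadratic mean dominates the harmonic mean, so $\|\M\W\|_F^{-1}\le r^{-3/2}\sum_i\|\M\w_i\|^{-1}$. Summing over $i$ proves the claim.
\end{proof}

Although $p$ and $q_i$ are distributions on $\binom nr$ sets, $\kappa_i$ need not grow with $n$ or $r$. Cauchy matrices give a deterministic example.

\begin{corollary}\label{cor:cauchy}
Let $\A_{k,j}=a_kb_j/(x_k-y_j)$, with all nodes distinct and all $a_k,b_j$ nonzero. Put
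\[
\rho=\max_{k,k',j,j'}\left|\frac{(x_k-y_j)(x_{k'}-y_{j'})}{(x_{k'}-y_j)(x_k-y_{j'})}\right|.
\]
Then $\E[\Err/\LLO]\le\sqrt2\,\rho^2$ for every $r$ and every choice of rows.
\end{corollary}
\begin{proof}
We show that $\kappa_i(\A)^2\le\rho^4$. By convexity, it suffices to bound $\sum_\cT p(\cT)^2/p'(\cT)$, where $p'$ arises from replacing one selected node $x$ by a node $x'$. Put $f_j=(x-y_j)/(x'-y_j)$ and $\mathbf{F}=\diag(f_j)$. Cauchy's determinant formula shows that $p'(\cT)$ is proportional to $p(\cT)\prod_{j\in\cT}f_j^2$. Let the columns of $\V$ be an orthonormal basis of the row space of $\R$. The Cauchy--Binet formula gives
\[
\sum_\cT\frac{p(\cT)^2}{p'(\cT)}=\E\Big[\prod_{j\in\cJ}f_j^{-2}\Big]\,\E\Big[\prod_{j\in\cJ}f_j^{2}\Big]=\det\mathbf{K},\qquad
\mathbf{K}=(\V^\top\mathbf{F}^{-2}\V)(\V^\top\mathbf{F}^{2}\V).
\]
The eigenvalues of $\mathbf{K}$ lie in $(0,\rho^2]$, and $\mathbf{K}\bu=\bu$ whenever $\mathbf{F}^2\V\bu$ is in the range of $\V$. By partial fractions, this range consists of the vectors with entries $b_jh(y_j)/\prod_{k\in\cI}(x_k-y_j)$, where $h$ is a polynomial of degree less than $r$. If $(x'-y)^2$ divides $h(y)$, then multiplication by $\mathbf{F}^2$ preserves this form. Hence at least $r-2$ eigenvalues of $\mathbf{K}$ equal one, and $\det\mathbf{K}\le\rho^4$.
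\end{proof}

For instance, $\rho\le4/3$ if all $x_k\in[-3,-1]$ and all $y_j\in[1,3]$.

\paragraph{Worst-case.}
No bound of this type holds for all matrices. A large entry outside the selected rows affects $\LLO$ only if its column is drawn, in agreement with the lower bound of \cite{LPP}. Likewise, if $\A$ is block diagonal and $\cI$ misses a block, then $\cJ$ misses it too. The condition on the minors then fails, and the estimator does not see that block.

\section{The distribution of the estimator}

We now let $\A$ be random, with one of the following forms:
\[
\text{(L)}\quad\A=\Q\M,\qquad\qquad\text{(R)}\quad\A=\B\Q,\qquad\qquad\text{(G)}\quad\A=\B\bG\M .
\]
Here $\Q$ is Haar and $\bG$ is Gaussian. The matrices $\B$ and $\M$ are arbitrary, fixed, and unknown to the estimator. The set $\cI$ is fixed, and we assume that $\R$ has rank $r$ almost surely. Probabilities refer to both $\A$ and $\cJ$.

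Models (L) and (R) allow any singular values and any singular vectors on one side. Model (G) consists of all centered Gaussian arrays with separable covariance, which can be arbitrarily coherent on both sides. By conditioning, $\B$, $\M$, and $\cI$ may also be random, provided they are independent of $\Q$ or $\bG$. In particular, in model (R) the rows may be chosen by any rule that depends only on $\A\A^\top=\B\B^\top$, such as pivoted QR applied to $\A^\top$.

\subsection{Reliability}

The proof of the tail bound uses three lemmas. The first will bound $\kappa_i$. It says that the normalized squares of a Gaussian vector stay close to its variance profile, whatever the correlations.

\begin{lemma}\label{lem:profile}
Let $\x$ be a centered Gaussian vector with $b_j=\E[x_j^2]>0$ and $\sum_jb_j=1$. Put $\Phi(\x)=(\sum_jx_j^4/b_j)^{1/2}$. Then $\E[\Phi(\x)/\|\x\|^2]\le6$.
\end{lemma}
\begin{proof}
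If $\y$ is any nonzero centered Gaussian vector with $\E[y_j^2]\le b_j$, then \eqref{eq:tilt} gives
\begin{equation}\label{eq:three}
\E\frac{\Phi(\y)^2}{\|\y\|^2}\le3\sum_j\E\frac{y_j^2}{\|\y\|^2}=3 .
\end{equation}
Let $\lambda$ be the largest eigenvalue of the covariance of $\x$. If $\lambda\le0.45$, then the Cauchy--Schwarz inequality, \eqref{eq:three}, and \eqref{eq:inv} bound the expectation by $\sqrt{30}<6$.

Suppose that $\lambda>0.45$. Write $\x=s\bu+\y$, where $\bu$ is a leading unit eigenvector, $s\sim\mathcal{N}(0,\lambda)$, and $\y\perp\bu$ is independent of $s$. Then $\lambda u_j^2+\E[y_j^2]=b_j$. Apply the triangle inequality to the vector with entries $x_j^2/\sqrt{b_j}$, and use $|u_j|/\sqrt{b_j}\le\lambda^{-1/2}$. This gives
\[
\Phi(\x)\le\frac{s^2+2|s|\|\y\|}{\sqrt\lambda}+\Phi(\y)\le\frac{1.62\,\|\x\|^2}{\sqrt\lambda}+\Phi(\y).
\]
If $\y$ vanishes identically, we are done. Otherwise, we integrate over $s$, whose density is at most $(2\pi\lambda)^{-1/2}$, and apply \eqref{eq:three}:
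\[
\E\frac{\Phi(\y)}{s^2+\|\y\|^2}\le\sqrt{\frac{\pi}{2\lambda}}\;\E\frac{\Phi(\y)}{\|\y\|}\le\sqrt{\frac{3\pi}{2\lambda}}\le\frac{2.18}{\sqrt\lambda}.
\]
The total is at most $3.8/\sqrt{0.45}<6$.
\end{proof}

The second lemma compares two Gaussian vectors that may be correlated and need not be centered.

\begin{lemma}\label{lem:ball}
Let $\y$ and $\z$ be jointly Gaussian vectors, with $v=\E\|\y-\E\y\|^2>0$. For all $\tau>0$,
\[
\Prob\big(\|\y\|\le\tau\|\z\|\big)\le2.5\,\tau\,\big(\E\|\z\|^2/v\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The case $\z=\mathbf{0}$ is trivial. After rescaling, we may assume that $v=\E\|\z\|^2=1$ and $\tau<0.4$. Let $\lambda$ be the largest eigenvalue of the covariance of $\y$. If $\lambda\le0.4$, then Markov's inequality, the Cauchy--Schwarz inequality, and \eqref{eq:inv} bound the probability by $\tau\E[\|\z\|/\|\y\|]\le\sqrt5\,\tau$.

Suppose that $\lambda>0.4$. The component of $\y$ along a leading eigenvector is $\sqrt\lambda(g-g_0)$, where $g$ is standard normal and $g_0$ is fixed. Write $\z=g\mathbf{a}+\z'$ with $\z'$ independent of $g$. Put $a=\|\mathbf{a}\|$ and $h=\|\z'\|$, so that $a^2+\E[h^2]=1$. The event implies
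\begin{equation}\label{eq:event}
|g-g_0|\le\eta\,(a|g|+h),\qquad\eta=\tau/\sqrt\lambda<0.633 .
\end{equation}
Condition on $h>0$, and let $\psi(g)=(g-g_0)/(a|g|+h)$. For $|s|<1$, the equation $\psi(g)=s$ has a unique solution, because $g-sa|g|$ is strictly increasing and onto. If this solution is nonzero, then $\psi'(g)\ge(1-|s|)/(a|g|+h)$ there. The standard normal density $\varphi$ satisfies $\varphi(g)\le0.399$ and $|g|\varphi(g)\le0.242$. Hence the density of $\psi(g)$ on $(-1,1)$ is at most $(0.242a+0.399h)/(1-|s|)$, and \eqref{eq:event} has conditional probability at most
\[
2\,(0.242a+0.399h)\log\frac1{1-\eta}.
\]
By monotonicity in $h$, this also holds for $h=0$. Finally, $\E[0.242a+0.399h]\le0.47$ by the Cauchy--Schwarz inequality, and $-\log(1-\eta)\le1.6\eta\le1.6^2\tau$. The probability is therefore at most $2.41\tau$.
\end{proof}

The third lemma gives the exact joint law of the error and the estimate in model (R). In that model, $\theta$, the $\theta_i$, and the correlation matrix $\boldsymbol{\Gamma}=\D(\R\R^\top)^{-1}\D$ do not depend on $\Q$.

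\begin{lemma}\label{lem:law}
In model \textup{(R)} there are fixed matrices $\B_1$, $\B_2$, and $\X\in\mathbb{R}^{r\times r}$, with $\X^\top\X=\boldsymbol{\Gamma}$, $\|\B_1\X\|_F^2=\sum_i(\theta_i-\theta)$, and $\|\B_2\|_F^2=\theta$, such that
\begin{equation}\label{eq:law}
\Err^2=\theta+\|\B_2\Z\|_F^2,\qquad\LLO=\|\B_1\X+\B_2\Z\X\|_F .
\end{equation}
Here $\Z$ is distributed as $\bG_2\N$, where $\bG_2$ is Gaussian and $\N\in\mathbb{R}^{r\times r}$ is independent of it. The law of $\N$ is invariant under right multiplication by orthogonal matrices, and $\|\N\bu\|^{-2}\sim\chi^2_3$ for each unit vector $\bu$. In particular,
\begin{equation}\label{eq:moments}
\E\|\N\|_F^2=r,\qquad\E\|\N\|_F^{-2}\le3/r,\qquad\E\|\N\X\|_F^{-2}\le3/r .
\end{equation}
\end{lemma}
\begin{proof}
After absorbing a fixed orthogonal matrix into $\Q$, we can write $\A=\B_1\Q_1+\B_2\Q_2$. Here $\Q_1$ holds the first $r$ rows of $\Q$ and $\Q_2$ the others, $\B_2(\cI,:)=\mathbf{0}$, and $\mathbf{L}=\B_1(\cI,:)$ is invertible. Set $\X=\mathbf{L}^{-1}\D$ and $\Z=\Q_2(:,\cJ)\Q_1(:,\cJ)^{-1}$. Then
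\[
\R=\mathbf{L}\Q_1,\qquad\bC\bH^{-1}=(\B_1+\B_2\Z)\mathbf{L}^{-1},\qquad\A-\curX=\B_2\Q_2-\B_2\Z\Q_1 .
\]
This gives $\X^\top\X=\boldsymbol{\Gamma}$, $\|\B_2\|_F^2=\theta$, and \eqref{eq:law}. The unit vector $\Q_1^\top\X\mathbf{e}_i$ spans the range of $\bP-\bP_i$, so $\|\B_1\X\mathbf{e}_i\|^2=\theta_i-\theta$.

Let $\boldsymbol{\Omega}$ be an $n\times r$ Gaussian matrix with top $r\times r$ block $\bG_1$ and bottom block $\bG_2$. For each $\cT$, the matrix $\Q(:,\cT)$ is distributed as $\boldsymbol{\Omega}(\boldsymbol{\Omega}^\top\boldsymbol{\Omega})^{-1/2}$, which is independent of $\boldsymbol{\Omega}^\top\boldsymbol{\Omega}$. Since $p(\cT)=\det(\Q_1(:,\cT))^2$, every bounded measurable $f$ satisfies
\[
\E f(\Z)=\binom nr\E\left[\frac{\det(\bG_1)^2}{\det(\boldsymbol{\Omega}^\top\boldsymbol{\Omega})}f(\bG_2\bG_1^{-1})\right]
=\frac{\E[\det(\bG_1)^2f(\bG_2\bG_1^{-1})]}{\E[\det(\bG_1)^2]} .
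\]
We may thus take $\N=\bG_1^{-1}$, with the law of $\bG_1$ reweighted by $\det(\bG_1)^2$. This law is orthogonally invariant on both sides. The quantity $\|\N\mathbf{e}_1\|^{-2}$ is the squared distance from the first row of $\bG_1$ to the span of the others. Before reweighting, it is $\chi^2_1$ and independent of those rows. The weight equals this squared distance times a function of the other rows, so the reweighted law is $\chi_3^2$. Finally, \eqref{eq:moments} follows from $\E[1/\chi_3^2]=1$, $\E[\chi_3^2]=3$, and the inequality between the arithmetic and harmonic means.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:reliable}
In each of the models \textup{(L)}, \textup{(R)}, and \textup{(G)}, for every $\tau>0$,
\begin{equation}\label{eq:reliable}
\Prob\big(\LLO\le\tau\|\A-\curX\|_F\big)\le15\sqrt{1+1/r}\;\tau\le22\,\tau .
\end{equation}
\end{theorem}
\begin{proof}
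Note that $\LLO\ge\|\R\W\|_F=\|\D\|_F>0$, so the event cannot occur when the error is zero.

We begin with (L) and (G), and claim that
\begin{equation}\label{eq:conditional}
\Prob(\LLO\le\tau\,\Err\mid\R,\cJ)\le2.5\,\tau\,\frac{\|\M\bPi\|_F}{\|\M\W\|_F}.
\end{equation}
In (L) this is immediate, since $\Err=\|\M\bPi\|_F$ and $\LLO=\|\M\W\|_F$. In (G), write $\B=\mathbf{K}\B(\cI,:)+\B_\perp$, where the rows of $\B_\perp$ are orthogonal to those of $\B(\cI,:)$. Then $\B_\perp\bG$ is independent of $(\R,\cJ)$. Since $\R\W=\D$ and $\R\bPi=\mathbf{0}$,
\begin{equation}\label{eq:split}
\A\W=\mathbf{K}\D+\B_\perp\bG\M\W,\qquad\A\bPi=\B_\perp\bG\M\bPi .
\end{equation}
If $\B_\perp=\mathbf{0}$, the error is zero. Otherwise, apply Lemma~\ref{lem:ball} conditionally to these two matrices. We have $v=\|\B_\perp\|_F^2\|\M\W\|_F^2$ and $\E\|\z\|^2=\|\B_\perp\|_F^2\|\M\bPi\|_F^2$, which proves \eqref{eq:conditional}.

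By Theorem~\ref{thm:ratio}, it now suffices to show that $\E[\kappa_i(\M)]\le6$ for each $i$. In both models, modulo the row space of $\R_{-i}$, the row $\mathbf{r}_i^\top$ is a positive multiple of $\mathbf{g}^\top\M$, where $\mathbf{g}$ is a standard Gaussian vector independent of $\R_{-i}$. In (G), this follows by orthogonalizing the $i$th row of $\B(\cI,:)$ against the others. In (L), it follows by generating the $i$th row of $\Q(\cI,:)$ last, by a Gram--Schmidt step applied to $\mathbf{g}$.

Condition on $\R_{-i}$, which fixes the vectors $\bnu_{i,\cT}$. The variables
\[
x_\cT=\mathbf{g}^\top\M\bnu_{i,\cT}\,/\,\|\M(\Id-\bP_i)\|_F
\]
form a centered Gaussian vector $\x$ with variances $q_i(\cT)$, which sum to one. We discard the coordinates of variance zero. By \eqref{eq:frame}, $p(\cT)=x_\cT^2/\|\x\|^2$. Therefore $\kappa_i(\M)=\Phi(\x)/\|\x\|^2$, and Lemma~\ref{lem:profile} gives $\E[\kappa_i(\M)]\le6$.

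In model (R) we may assume that $\theta>0$. Condition on $\N$ in Lemma~\ref{lem:law}, and apply Lemma~\ref{lem:ball} with $\y=\B_1\X+\B_2\bG_2\N\X$ and $\z=(\sqrt\theta,\B_2\bG_2\N)$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, the probability is at most
\[
2.5\,\tau\,\E\frac{(1+\|\N\|_F^2)^{1/2}}{\|\N\X\|_F}\le2.5\sqrt3\,\sqrt{1+1/r}\;\tau.\qedhere
\]
\end{proof}

Thus $(22/\alpha)\LLO$ is an upper confidence bound for the realized error at level $1-\alpha$, with no asymptotic approximation.

\paragraph{Sharpness.}
The constant in \eqref{eq:reliable} is not optimized, but the linear dependence on $\tau$ cannot be improved in a bound that holds for all $r$. Take $\A=\diag(\delta,1)\Q$ and $\cI=\{1\}$, and let $j$ be the selected column. As $\delta\to0$, the ratio $\LLO/\Err$ tends to $|\Q_{2,j}|$, which has density $\frac4\pi\sqrt{1-s^2}$ on $[0,1]$. The limiting probability is at least $\tau$ for every $\tau\le1$.

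\subsection{Accuracy}

In model (R) with $\theta>0$, Lemma~\ref{lem:law} shows that $\Err^2$ has infinite variance, since $1/\chi_3^2$ does. However, the error and the estimate are driven by the same matrix $\Z$, and so the estimate can follow the fluctuations of the error. Two parameters control how closely it does so:
\[
\beta=\frac{\|\boldsymbol{\Gamma}-\Id\|_F}{r},\qquad\gamma=\frac1r\sum_{i=1}^r\frac{\theta_i-\theta}{\theta}.
\]
The first measures the typical partial correlation between two selected rows. The second is the average relative cost of losing one row.

\begin{theorem}\label{thm:accurate}
In model \textup{(R)} with $\theta>0$, for every $\epsilon>0$,
\[
\Prob\left(\left|\frac{\LLO}{\|\A-\curX\|_F}-1\right|>\epsilon\right)\le\frac1\epsilon\left(3\beta+9\sqrt\gamma+\frac9{\sqrt r}\right).
\]
\end{theorem}
\begin{proof}
In the notation of Lemma~\ref{lem:law}, put $\mathbf{Y}=\B_2\Z$, $\mathbf{K}=\mathbf{Y}^\top\mathbf{Y}/\|\mathbf{Y}\|_F^2$, and $\bS=\X\X^\top-\Id$. By \eqref{eq:law},
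\[
\big|\LLO-\|\mathbf{Y}\X\|_F\big|\le\sqrt{r\gamma\theta},\qquad0\le\Err-\|\mathbf{Y}\|_F\le\sqrt\theta .
\]
Also, $\|\mathbf{Y}\X\|_F^2/\|\mathbf{Y}\|_F^2-1=\tr(\mathbf{K}\bS)$. Since $|a-1|\le|a^2-1|$ for $a\ge0$, we obtain
\begin{equation}\label{eq:two}
\left|\frac{\LLO}{\Err}-1\right|\le|\tr(\mathbf{K}\bS)|+\frac{\sqrt\theta\,(1+\sqrt{r\gamma})}{\|\mathbf{Y}\|_F}.
\end{equation}
The matrix $\bS$ is fixed, with $\tr\bS=0$ and $\|\bS\|_F=r\beta$. The matrix $\mathbf{K}$ is positive semidefinite with trace one, and its law is invariant under orthogonal conjugation. Conjugate it by an independent Haar matrix and expand in eigenvectors. With $\bu$ uniform on the unit sphere of $\mathbb{R}^r$, this gives
\[
\E|\tr(\mathbf{K}\bS)|\le\E|\bu^\top\bS\bu|\le\left(\frac{2\|\bS\|_F^2}{r(r+2)}\right)^{1/2}\le\sqrt2\,\beta .
\]
So the first term in \eqref{eq:two} exceeds $\epsilon/2$ with probability at most $3\beta/\epsilon$. For the second term, condition on $\N$ and apply Lemma~\ref{lem:ball} with $\y=\mathbf{Y}$ and a constant $\z$. By \eqref{eq:moments}, this term exceeds $\epsilon/2$ with probability at most
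\[
\frac5\epsilon\,(1+\sqrt{r\gamma})\,\E\|\N\|_F^{-1}\le\frac{5\sqrt3}{\epsilon}\left(\frac1{\sqrt r}+\sqrt\gamma\right).\qedhere
\]
\end{proof}

For the standard test matrices with prescribed singular values, both parameters can be bounded through the spectrum. We use one external result. Let $\boldsymbol{\Sigma}\in\mathbb{R}^{m\times n}$ have singular values $\sigma_j$, and put $T_k=\sum_{j>k}\sigma_j^2$. Let $\bP'$ project onto the row space of $\boldsymbol{\Omega}\boldsymbol{\Sigma}$, where $\boldsymbol{\Omega}$ is Gaussian with $\ell$ rows. Integrating the tail bound of \cite[Theorem~10.8]{HMT} gives
\begin{equation}\label{eq:hmt}
\E\|\boldsymbol{\Sigma}(\Id-\bP')\|_2^2\le c\,(\sigma_{k+1}^2+T_k/k)\qquad\text{for }12\le2k\le\ell\le\min(m,n).
\end{equation}

\begin{corollary}\label{cor:haar}
Let $\A=\mathbf{U}\boldsymbol{\Sigma}\V^\top$, where $\mathbf{U}$ and $\V$ are independent Haar matrices and $\boldsymbol{\Sigma}$ is fixed, of rank greater than $r$. For fixed $\cI$ and $0<\epsilon\le1$,
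\[
\Prob\left(\left|\frac{\LLO}{\|\A-\curX\|_F}-1\right|>\epsilon\right)\le\frac{c}{\epsilon\sqrt r}\cdot\frac{\|\A-\A_{\lfloor r/4\rfloor}\|_F}{\|\A-\A_r\|_F}.
\]
\end{corollary}
\begin{proof}
By enlarging $c$, we may assume that $r\ge14$. Apply Theorem~\ref{thm:accurate} conditionally on $\mathbf{U}$. It suffices to bound $\E[\beta^2]$ and $\E[\gamma]$ by $cT_{\lfloor r/4\rfloor}/(rT_r)$. Neither parameter depends on $\V$, so we set $\V=\Id$ when computing them.

Fix $i\ne l$. Let $\bP'$ project onto the span of the other $r-2$ rows of $\R$, and put $\mathbf{F}=\boldsymbol{\Sigma}(\Id-\bP')$. This projector has the law in \eqref{eq:hmt} with $\ell=r-2$. Take $k=\lfloor r/2\rfloor-1$. Since $\sigma_{k+1}^2\le T_{\lfloor r/4\rfloor}/(k+1-\lfloor r/4\rfloor)$, we get
\[
\E\|\mathbf{F}\|_2^2\le c\,T_{\lfloor r/4\rfloor}/r .
\]
The rank-one projector $\bP-\bP_i$ is orthogonal to $\bP'$, so $\theta_i-\theta\le\|\mathbf{F}\|_2^2$. Together with $\theta\ge T_r$, this bounds $\E[\gamma]$.

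Let $\bu_i^\top$ and $\bu_l^\top$ be the corresponding rows of $\mathbf{U}(\cI,:)$. By the block inverse formula, $\boldsymbol{\Gamma}_{i,l}^2$ is the squared cosine of the angle between $\mathbf{F}^\top\bu_i$ and $\mathbf{F}^\top\bu_l$. Condition on all rows of $\mathbf{U}(\cI,:)$ except $\bu_l^\top$. The other $r-2$ rows annihilate $\mathbf{F}$, so $\mathbf{F}^\top\bu_l$ is a multiple of $\y=\mathbf{F}^\top(\Id-\bu_i\bu_i^\top)\mathbf{g}$, with $\mathbf{g}$ standard Gaussian. The covariance of $\y$ has norm at most $\|\mathbf{F}\|_2^2$ and trace at least $\|\mathbf{F}\|_F^2-\|\mathbf{F}\|_2^2$.

Put $s=\|\mathbf{F}\|_2^2/\|\mathbf{F}\|_F^2$. If $s\le1/4$, then \eqref{eq:inv} and \eqref{eq:tilt} bound the conditional mean of $\boldsymbol{\Gamma}_{i,l}^2$ by $s/(1-3s)\le4s$. If $s>1/4$, the bound $4s$ is trivial. Since $\|\mathbf{F}\|_F^2\ge T_r$, we conclude that $\E[\beta^2]\le4\,\E\|\mathbf{F}\|_2^2/T_r$.
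\end{proof}

If $\sigma_j=j^{-a}$ with $a\ge0$, and $r\le\min(m,n)/2$, the ratio of norms in Corollary~\ref{cor:haar} is bounded in terms of $a$ alone. The relative error is then $O(r^{-1/2})$ in probability, which is the Monte Carlo rate for $r$ fresh samples.

\section{The stopping criterion of adaptive cross approximation}

ACA starts from $\bE_0=\A$. At step $k$ it reads row $i_k$ of the residual, chooses a nonzero pivot in column $j_k$ of that row, and sets
\[
\boldsymbol{\Delta}_k=\frac{\bE_{k-1}(:,j_k)\,\bE_{k-1}(i_k,:)}{\bE_{k-1}(i_k,j_k)},\qquad\bE_k=\bE_{k-1}-\boldsymbol{\Delta}_k .
\]
It stops when $\|\boldsymbol{\Delta}_k\|_F$ is small \cite{BR}. This quantity is exactly \eqref{eq:llo} for the matrix $\bE_{k-1}$ with $r=1$. We say that the pivots are \emph{greedy} if $j_k$ maximizes $|\bE_{k-1}(i_k,j)|$, and \emph{sampled} if $j_k$ is drawn with probability proportional to $\bE_{k-1}(i_k,j)^2$. The cancellation in part (i) below also appears in the analysis of randomly pivoted LU by Gilles and Wilber \cite{GW}, where the pivot is drawn from the whole residual.

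\begin{corollary}\label{cor:aca}
\textup{(i)} Let $\A$ and the rule for choosing rows be arbitrary, and let $j_k$ be sampled. If row $i_k$ of $\bE_{k-1}$ has no zero outside the previous pivot columns, then
\[
\E\big[\|\boldsymbol{\Delta}_k\|_F^2\mid\bE_{k-1},i_k\big]=\|\bE_{k-1}\|_F^2 .
\]
\textup{(ii)} Let $\A$ follow model \textup{(L)} or \textup{(G)}. Let the rows $i_1,\dots,i_k$ be fixed and almost surely linearly independent, with $k<n$. For $0<\tau<1$,
\[
\Prob\big(\|\boldsymbol{\Delta}_k\|_F\le\tau\|\bE_k\|_F\big)\le
\begin{cases}
22\,\tau&\text{for sampled pivots},\\[2pt]
\big(5+9\log(1/\tau)\sqrt{\log(n/\tau)}\,\big)\,\tau&\text{for greedy pivots}.
\end{cases}
\]
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{thm:unbiased} with $r=1$, after deleting the previous pivot columns, which are zero. (If only one column remains, the identity is immediate.)

For (ii), note that $j_1,\dots,j_{k-1}$ are chosen using only the rows $i_1,\dots,i_{k-1}$ of $\A$, and that $\bE_{k-1}=\A\bPi$ for the corresponding projector $\bPi$. In (G), condition on these rows and pivots. By \eqref{eq:split}, $\bE_{k-1}$ again has the form (G). In (L), condition on these rows of $\Q$ and on the pivots. The remaining rows of $\Q$ equal a smaller Haar matrix times a fixed matrix, so the remaining rows of $\bE_{k-1}$ again have the form (L). We may therefore assume that $k=1$. The sampled case is now Theorem~\ref{thm:reliable}.

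For the greedy case, observe that the proof of \eqref{eq:conditional} applies to any column rule that uses only $\R$. Normalize $\|\M\|_F=1$. The selected row is a multiple of $\x^\top=\mathbf{g}^\top\M$. Let $b_j=\E[x_j^2]$ and $\xi=\max_{j:\,b_j>0}|x_j|/\sqrt{b_j}$. We have $\bPi=\Id-\w_1\x^\top/\|\x\|$ and $\|\M\w_1\|=\sqrt{b_{j_1}}\|\x\|/|x_{j_1}|$, so
\[
\|\M\bPi\|_F/\|\M\w_1\|\le1+\xi/\|\x\| .
\]
With $L=\sqrt{2\log(n/\tau)}$, a union bound gives $\Prob(\xi>L)\le\tau$. Lemma~\ref{lem:ball} gives $\Prob(\|\x\|\le s)\le2.5s$. By \eqref{eq:conditional}, the probability in question is at most
\[
\tau+2.5\tau+\E\min\Big\{1,\frac{2.5\tau L}{\|\x\|}\Big\}
\le3.5\tau+\int_0^1\min\Big\{1,\frac{6.25\tau L}{u}\Big\}\,du
\le4.5\tau+6.25\,\tau L\log\frac1\tau .\qedhere
\]
\end{proof}

\section{Discussion}

Leave-one-out estimation does extend to CUR once the formula is matched to the way the columns are drawn. Under volume sampling, the column skeletons supply $r$ probes, each isotropic on the null space of all but one of the selected rows. The resulting estimate uses no further entries. It is reliable with a universal constant in three broad random models, and it converges to the realized error for Haar test matrices with algebraic decay.

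The results have limits. They assume exact arithmetic and a square core, and we have not carried out numerical experiments. For rapidly decaying spectra, we prove reliability but not convergence of the ratio to one. The estimator cannot detect a component that leaves no trace in the skeletons, so extra columns remain useful as an independent check when such components are suspected.

The main open case concerns the rows. Theorems~\ref{thm:unbiased} and~\ref{thm:ratio} allow any choice, but the random models require the rows to be independent of the random factor. Practical ACA takes each new row from the previous column. A bound like \eqref{eq:reliable} for that rule would justify its stopping criterion exactly as it is used.

\begin{thebibliography}{99}

\bibitem{Beb} M.~Bebendorf. Approximation of boundary element matrices. \emph{Numer. Math.}, 86, 2000.

\bibitem{BR} M.~Bebendorf and S.~Rjasanow. Adaptive low-rank approximation of collocation matrices. \emph{Computing}, 70, 2003.

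\bibitem{BG} S.~B\"orm and L.~Grasedyck. Hybrid cross approximation of integral operators. \emph{Numer. Math.}, 101, 2005.

\bibitem{CK} A.~Cortinovis and D.~Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992, 2024.

\bibitem{DW} M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem{Epp} E.~N. Epperly. Adaptive randomized pivoting and volume sampling. arXiv:2510.02513, 2025.

\bibitem{ET} E.~N. Epperly and J.~A. Tropp. Efficient error and variance estimation for randomized matrix computations. \emph{SIAM J. Sci. Comput.}, 46, 2024.

\bibitem{EZ} S.~M. Ermakov and V.~G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. \emph{Theory Probab. Appl.}, 5, 1960.

\bibitem{GW} M.~A. Gilles and H.~Wilber. Low-rank approximation by randomly pivoted LU. arXiv:2601.22344, 2026.

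\bibitem{Pan} S.~Go, Q.~Luan, V.~Y. Pan, J.~Svadlenka, and L.~Zhao. CUR low rank approximation of a matrix at sublinear cost. arXiv:1906.04112, 2019.

\bibitem{GTZ} S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 261, 1997.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53, 2011.

\bibitem{HUR} A.~Heldring, E.~Ubeda, and J.~M. Rius. Improving the accuracy of the adaptive cross approximation with a convergence criterion based on random sampling. \emph{IEEE Trans. Antennas Propag.}, 69, 2021.

\bibitem{LPP} L.~Lazzarino, K.~J. Pearce, and N.~Pritchard. Blind error estimation for CUR approximation. arXiv:2609.23810, 2026.

\bibitem{LPPgn} L.~Lazzarino, K.~J. Pearce, and N.~Pritchard. Efficient error estimators for generalized Nystr\"om. arXiv:2601.11493, 2026.

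\bibitem{MD} M.~W. Mahoney and P.~Drineas. CUR matrix decompositions for improved data analysis. \emph{Proc. Natl. Acad. Sci. USA}, 106, 2009.

\bibitem{MN} P.-G. Martinsson and Y.~Nakatsukasa. Fast on-the-fly error estimation for low-rank approximation. arXiv:2612.47622, 2026.

\bibitem{MT} P.-G. Martinsson and J.~A. Tropp. Randomized numerical linear algebra: Foundations and algorithms. \emph{Acta Numer.}, 29, 2020.

\end{thebibliography}
\end{document}
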